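\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\FUT}{\mathrm{FUT}}
\newcommand{\FUTF}{\textup{FUT-F}}
\newcommand{\lest}{\leq_{\mathrm{st}}}

\begin{document}

\title{Scheduling Batch Jobs on Identical NBU Servers within Three Mean Service Times of the Optimal Mean Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jobs consisting of many tasks arrive at arbitrary times at a queue with $m$ parallel servers, and a job leaves when its last task is done. For New-Better-than-Used (NBU) task service times, Sun, Koksal, and Shroff showed that the mean average delay of the Fewest Unassigned Tasks first (FUT) policy exceeds the optimum by at most $(1+\ln\min\{k_{\max},m\})/\mu_1$. Here $k_{\max}$ is the largest job size and $\mu_1\le\dots\le\mu_m$ are the service rates. We remove the logarithm for identical NBU servers: FUT is within three mean service times of the best causal non-preemptive policy, for every $m$ and every finite sequence of jobs. For NBU servers that differ only in speed, we reduce the coefficient of the logarithm from $1/\mu_1$ to $1/\mu_1-1/\mu_m$. For even $m$ and $k_{\max}\geq2$, in the worst case over such servers, no policy that is unaware of future arrivals improves on this bound by more than a constant factor. Finally, for identical servers with any positive finite-mean service time, a variant of FUT has a gap bounded uniformly in $m$ and in the jobs if and only if the mean residual life is bounded.
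\end{abstract}

\section{Introduction}

Cluster computing frameworks split a job into tasks, run the tasks on whichever servers are free, and report the job as finished when its slowest task ends \cite{mapreduce}. We consider the model of such systems studied by Sun, Koksal, and Shroff \cite{SKS}. The arrival times and sizes of the jobs are arbitrary. A task has a random service time and cannot be interrupted. The aim is a simple policy whose mean average delay is close to that of the best policy, even if the latter knows all future arrivals.

With one server and preemption, the Shortest Remaining Processing Time first (SRPT) policy minimizes the average delay for every arrival sequence \cite{Schrage68,Smith78}. With several servers, its competitive ratio is logarithmic \cite{LR}. Additive guarantees are known when all jobs are present at time zero \cite{Weiss}, and in steady state under Poisson or renewal arrivals \cite{GSH,SGH,HS}. These results concern jobs that occupy one server at a time. For jobs with several non-preemptive tasks of known sizes, Li \cite{Li} obtained a competitive ratio that depends on the sizes, and heavy-traffic optimality results under Poisson arrivals.

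The work closest to ours is \cite[Theorems 1 and 2]{SKS}; see also \cite{SKSrep}. It shows that for New-Better-than-Used (NBU) service times, the Fewest Unassigned Tasks first (FUT) policy is within
\begin{align}\label{eq:old}
\frac1n\sum_{i=1}^n\sum_{l=1}^{k_i\wedge m}\frac1{\mu_1+\dots+\mu_l}\le\frac{1+\ln(k_{\max}\wedge m)}{\mu_1}
\end{align}
of the optimal mean average delay. Here $k_1,\dots,k_n$ are the job sizes and $\mu_1\le\dots\le\mu_m$ are the service rates. To our knowledge, this is the best additive bound known for the model. It grows with the job sizes and the number of servers, even when the servers are identical.

The logarithm in \eqref{eq:old} is the time that a job waits for the slowest of its last tasks. The analysis in \cite{SKS} charges this time to FUT and not to the competing policy. It cannot simply be subtracted from both sides, since a competitor can make it short by holding back a few tasks of each job.

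\subsection{Our Contributions}
We prove the following results for every finite sequence of jobs.
\begin{itemize}
\item On identical NBU servers of rate $\mu$, the delay gap of FUT is less than $3/\mu$. It is less than $2/\mu$ for exponential service times (Theorem \ref{thm:identical}).
\item On heterogeneous NBU servers, the gap is at most three mean service times of the slowest server, plus a term that vanishes for identical servers. If the servers differ only in speed, this term is at most $(1/\mu_1-1/\mu_m)(1+\ln(k_{\max}\wedge m))$ (Theorem \ref{thm:hetero}). For even $m$ and $k_{\max}\ge2$, the resulting bound has the best worst-case order among non-anticipative policies (Theorem \ref{thm:lower} and Corollary \ref{cor:minimax}).
\item On identical servers whose mean residual life is at most $\theta$, NBU or not, a variant of FUT has gap at most $11\theta$. If the mean residual life is unbounded, neither FUT nor this variant has a uniformly bounded gap (Theorem \ref{thm:mrl}).
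\end{itemize}

Our approach is to measure a job by the \emph{average} starting time of its last tasks. We show that on identical NBU servers, no adaptive policy can avoid the wait for the slowest task when it is counted from this average. We then show that FUT trails these averages by a bounded amount.

Several ingredients have precedents. The averages are analogues of mean busy times in single-machine scheduling \cite{GQSSW}. Tracking sums of the smallest remaining job sizes goes back to \cite{Smith78}. Our rounding lemma uses the floating-variable technique of B\'ar\'any and Grinberg \cite{BG}; roundings that control all partial sums were connected to flow time in \cite{BRS}. The NBU coupling is that of \cite{SKS}, for which we include a proof. Our second coupling adapts an idea from the decomposition of queues with server vacations \cite{Doshi}.

\subsection{Organization of the Paper}
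Section \ref{sec:model} sets up the model and Section \ref{sec:results} states the theorems. Section \ref{sec:proofs} develops the proof method, and Section \ref{sec:conclusion} lists what remains open. The longer arguments are in the appendices.

\section{Model and Formulation}\label{sec:model}

\subsection{Notations and Definitions}
We write $x\wedge y=\min\{x,y\}$, $x^+=\max\{x,0\}$, and $H_r=\sum_{j=1}^r1/j$, with $H_0=0$. The usual stochastic order is $\lest$. For a positive random variable $X$ with finite mean, let $\bar F(x)=\Pr[X>x]$ and $\psi(x)=\E(X-x)^+$. Let $h_X(r)$ be the expected maximum of $r$ independent copies of $X$.

\begin{definition}
The variable $X$ is \textbf{NBU} if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for all $x,y\ge0$. Its \textbf{maximal mean residual life} is
\[
\theta(X)=\sup\{\E[X-x\mid X>x]:\ x\ge0,\ \bar F(x)>0\}.
\]
\end{definition}

Always $\theta(X)\ge\E X$, and equality holds if $X$ is NBU. Suppose that $\theta=\theta(X)<\infty$. Since $\psi\le\theta\bar F$ and $\psi'=-\bar F$ almost everywhere,
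\begin{align}\label{eq:psi}
\psi(x+y)\le e^{-y/\theta}\psi(x),\qquad x,y\ge0.
\end{align}
If $M_r$ is the maximum of $r$ copies of $X$, independent of each other and of $X$, then
\begin{align}\label{eq:h}
h_X(r+1)-h_X(r)=\E\psi(M_r)\le\theta\Pr[X>M_r]\le\frac{\theta}{r+1}.
\end{align}
In particular, $h_X(r)\le\theta H_r$.

\subsection{Queueing System Model}
There are $m$ servers and $n<\infty$ jobs. Job $i$ arrives at time $a_i$ with $k_i\geq1$ tasks, where $0=a_1\le\dots\le a_n$. The job parameters $\I=\{n,(a_i,k_i)_{i=1}^n\}$ are deterministic and arbitrary, and $k_{\max}=\max_ik_i$. Any task can go to any server. Service times are independent, and those on server $l$ are distributed as $X_l>0$, with $\E X_l=1/\mu_l<\infty$. We assume $\mu_1\le\dots\le\mu_m$ and put $\mu_\Sigma=\sum_l\mu_l$. The servers are \emph{identical} if every $X_l$ is distributed as one variable $X$, with mean $1/\mu$.

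Simultaneous events are handled in this order: completions, arrivals by increasing index, and assignments one at a time. The state at time $t$ is the state after all events at $t$.

\subsection{Scheduling Policies}
As in \cite{SKS}, $\Pi$ is the set of causal non-preemptive policies. Such a policy may idle, randomize, and know $\I$ in advance, but it learns a service time only when the task ends. A policy is \textbf{non-anticipative} if it uses no information about jobs that have not arrived. We use two standard consequences of causality.
\begin{itemize}
\item The service time of a task is a fresh draw from the distribution of its server. Given that server, it is independent of the service times of the tasks assigned earlier.
\item Given the history up to a stopping time, the remaining times of the tasks in service are independent. For a task of age $\chi$ on server $l$, the remaining time is distributed as $[X_l-\chi\mid X_l>\chi]$.
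\end{itemize}

A policy is \textbf{backlogged} at time $t$ if some job that has arrived has an unassigned task. Policy \textbf{FUT} never leaves a server idle while it is backlogged. It takes each task from a job with the smallest positive number of unassigned tasks. Ties among jobs or idle servers are broken by any non-anticipative rule.

For identical servers we also consider \textbf{FUT with fillers (FUT-F)}. It differs from FUT in one respect. A free server that finds no unassigned task runs a \emph{filler}, which is an uninterruptible dummy task whose length is an independent copy of $X$. A filler is a randomized pause, so FUT-F is a non-anticipative policy in $\Pi$.

\subsection{Delay Metric and Delay Gap}
Let $V_i$ be the time at which the last task of job $i$ starts, and let $C_i$ be the completion time of job $i$. Write $V_{(j)}$ for the $j$-th smallest of the $V_i$. The average delay is $D_{\mathrm{avg}}=\frac1n\sum_i(C_i-a_i)$, and the \textbf{delay gap} of a policy $P$ is
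\[
\Delta(P,\I)=\E D_{\mathrm{avg}}(P)-\inf_{\pi\in\Pi}\E D_{\mathrm{avg}}(\pi).
\]
Policies with infinite mean delay play no role and are ignored.

\section{Main Results}\label{sec:results}

\subsection{Identical NBU Servers}

\begin{theorem}\label{thm:identical}
If the servers are identical and $X$ is NBU, then for all $m$ and $\I$,
\begin{align}\label{eq:main}
\Delta(\FUT,\I)\le\Big(2+\frac{(k_{\max}\wedge m)-2}{m}\Big)\frac1\mu<\frac3\mu.
\end{align}
If $X$ is exponential, then
\begin{align}\label{eq:mainexp}
\Delta(\FUT,\I)\le\Big(1+\frac{(k_{\max}\wedge m)-1}{m}\Big)\frac1\mu<\frac2\mu.
\end{align}
\end{theorem}

When all jobs have $k$ tasks, the left side of \eqref{eq:old} equals $H_{k\wedge m}/\mu$. This is unbounded, and it exceeds $3/\mu$ once $k\wedge m\ge11$. For small jobs \eqref{eq:old} can be the smaller bound, and it remains valid.

The bound \eqref{eq:mainexp} is asymptotically exact when $k_{\max}$ is large and $m$ is much larger. To see this, let $k$ divide $m$. Release $m/k$ jobs of $k$ tasks at time $0$, and $N$ single-task jobs at time $\epsilon>0$. FUT starts the $j$-th single-task job at mean time at least $j/(m\mu)$. A policy that waits and serves the single-task jobs first starts it at mean time $\epsilon+(j-m)^+/(m\mu)$. That policy completes each large job at mean time $N/(m\mu)+O(1)$. Letting $N\to\infty$ and $\epsilon\to0$ gives
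\[
1-\frac1k\le\mu\sup_{\I:\,k_{\max}\le k}\Delta(\FUT,\I)\le1+\frac{k-1}m .
\]

\subsection{Heterogeneous NBU Servers}
For $r\le m$, let $h^+(r)$ be the largest value of $\E\max_{l\in\mathcal S}X_l$ over sets $\mathcal S$ of $r$ servers.

\begin{theorem}\label{thm:hetero}
Let $X_1,\dots,X_m$ be NBU, and let $Y$ be an NBU variable with $Y\lest X_l$ for all $l$. Put $q=k_{\max}\wedge m$. Then for all $\I$,
\begin{align}\label{eq:hetero}
\Delta(\FUT,\I)\le\frac{2m+q-2}{\mu_\Sigma}+\frac1n\sum_{i=1}^n\big[h^+(k_i\wedge m)-h_Y(k_i\wedge m)\big].
\end{align}
If all $X_l$ are exponential, $2m+q-2$ can be replaced by $m+q-1$. If $X_l$ is distributed as $X/\mu_l$ for a common NBU variable $X$ of mean one, then
\begin{align}\label{eq:speeds}
\Delta(\FUT,\I)\le\frac{3m}{\mu_\Sigma}+\Big(\frac1{\mu_1}-\frac1{\mu_m}\Big)H_q.
\end{align}
\end{theorem}

A suitable $Y$ always exists, for instance $\min_lX_l$. If the service times are stochastically ordered, one should take the smallest of them. The next theorem shows that a constant term and a term proportional to the logarithm are both needed.

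\begin{theorem}\label{thm:lower}
Let $m$ be even and let $P\in\Pi$ be non-anticipative.
\begin{itemize}
\item[(a)] If all service times equal $1/\mu$, then $\sup_{\I:\,k_{\max}\le2}\Delta(P,\I)\ge1/(8\mu)$.
\item[(b)] Let $1\le k\le m$ and $1\le\alpha\le2$. If the service times are exponential, with rate $\mu$ on half of the servers and rate $\alpha\mu$ on the other half, then
\[
\sup_{\I:\,k_{\max}\le k}\Delta(P,\I)\ge\frac1{18}\Big(\frac1\mu-\frac1{\alpha\mu}\Big)H_k-\frac{10}\mu.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $m$ be even and $k\ge2$. Consider all systems of $m$ NBU servers that differ only in speed, as in \eqref{eq:speeds}, with rates in $[\underline\mu,\overline\mu]$. Put
\[
\Lambda=\frac1{\underline\mu}+\Big(\frac1{\underline\mu}-\frac1{\overline\mu}\Big)\ln(k\wedge m).
\]
In each of these systems, $\Delta(\FUT,\I)\le4\Lambda$ whenever $k_{\max}\le k$. In one of them, every non-anticipative policy $P$ has $\sup_{\I:\,k_{\max}\le k}\Delta(P,\I)\ge c\Lambda$, where $c>0$ is an absolute constant.
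\end{corollary}
\begin{proof}
The upper bound follows from \eqref{eq:speeds}. For the lower bound, take $\mu=\underline\mu$ and $\alpha=2\wedge(\overline\mu/\underline\mu)$, so that $1-1/\alpha\ge(1-\underline\mu/\overline\mu)/2$. Then use the larger of the two bounds in Theorem \ref{thm:lower}.
\end{proof}

\subsection{Identical Servers with General Service Times}

\begin{theorem}\label{thm:mrl}
Let the servers be identical, with any service time $X>0$ of finite mean.
\begin{itemize}
\item[(a)] If $\theta(X)<\infty$, then $\Delta(\FUTF,\I)\le11\,\theta(X)$ for all $m$ and $\I$.
\item[(b)] If $\theta(X)=\infty$, then $\sup_{m,\I}\Delta(P,\I)=\infty$ both for $P=\FUT$ and for $P=\FUTF$.
\end{itemize}
\end{theorem}

Part (a) covers, for example, all gamma, hyperexponential, and bounded service times. Many of these are not NBU.

\section{Proofs of the Main Results}\label{sec:proofs}
The upper bounds are proven in three steps.
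\begin{itemize}
\item[1.] \textbf{Sample-Path Ordering:} Suppose that FUT starts tasks nearly as fast as a reference timetable. We bound the times at which FUT has \emph{almost} assigned $1,\dots,n$ jobs in terms of averages of the timetable (Proposition \ref{prop:order}).
\item[2.] \textbf{Delay Inequalities:} We bound the time that FUT needs to assign the missing tasks (Proposition \ref{prop:catch}). We also bound the completion times of any policy from below in terms of its average starting times (Proposition \ref{prop:spread}).
\item[3.] \textbf{Coupling Arguments:} We turn an arbitrary competing policy into a timetable to which Step 1 applies (Lemmas \ref{lem:nbu} and \ref{lem:filler}).
\end{itemize}
Throughout this section, $P$ is FUT or FUT-F, $q\ge1$ is an integer to be chosen, and $q_i=k_i\wedge q$.

\subsection{Step 1: Sample-path Ordering}

A \emph{timetable} gives each task of each job $i$ a time in $[a_i,\infty)$. Let $\bar\tau_i$ be the average of the $q_i$ largest times of job $i$. If the timetable consists of the starting times of a policy $\pi$, we write $\bar S_i(\pi)$ for $\bar\tau_i$. Let $A(p,t)$ be the number of tasks of jobs $p,\dots,n$ whose times are at most $t$. Let $N_P(u,t)$ be the number of tasks, not counting fillers, that $P$ starts during $(u,t]$.

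\begin{definition}
Let $b\ge0$ be an integer. On a given sample path, $P$ \textbf{keeps pace with slack} $b$ with a timetable if
\[
A(p,t)\le N_P(a_p,t)+b
\]
whenever $t\geq a_p$ and $P$ is backlogged throughout $[a_p,t]$.
\end{definition}

This is a counting version of the weak work-efficiency ordering of \cite{SKS}.

For every job that has arrived by time $t$, list its number of unassigned tasks under $P$, including zeros. Let $\Phi_j(t)$ be the sum of the $j$ smallest numbers in the list. Put $\Phi_0=0$, and $\Phi_j(t)=\infty$ if fewer than $j$ jobs have arrived. Arrivals cannot increase $\Phi_j$. By the FUT rule, every task start lowers $\Phi_j$ by one as long as $0<\Phi_j<\infty$. The time at which $\Phi_j$ reaches zero is $V_{(j)}(P)$. Define
\[
\sigma_j(B)=\min\{t:\Phi_j(t)\le B\}.
\]

\begin{proposition}\label{prop:order}
If $P$ keeps pace with slack $b$ with a timetable, then
\[
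\sum_{j=1}^n\sigma_j(b+q-1)\le\sum_{i=1}^n\bar\tau_i.
\]
\end{proposition}

A timetable may have made partial progress on many jobs at once. The next lemma concentrates this progress on whole jobs, with an error that does not depend on their number.

\begin{lemma}\label{lem:round}
Let $z_i\in\{0,\dots,q_i\}$ for $i=1,\dots,n$. There is a set $J\subseteq\{i:z_i>0\}$ such that
\[
|J|\ge\sum_{i=1}^n\frac{z_i}{q_i}\qquad\text{and}\qquad\sum_{i\in J,\,i\ge p}q_i\le\sum_{i\ge p}z_i+q-1\quad\text{for all }p.
\]
\end{lemma}
\begin{proof}
Start with $y_i=z_i$, and call $i$ \emph{partial} if $0<y_i<q_i$. Carry out stages $p=n,\dots,1$. If two indices in $\{p,\dots,n\}$ are partial at stage $p$, move units from the one with larger $q_i$ to the other, breaking ties arbitrarily, until one of them is no longer partial. By induction, after stage $p$ at most one index $i\ge p$ is partial, and $\sum_{i\ge p}y_i=\sum_{i\ge p}z_i$. After stage $1$, raise the remaining partial entry, if any, to $q_i$. Let $J=\{i:y_i=q_i\}$.

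No operation decreases $\sum_iy_i/q_i$, which gives the first inequality. Only partial entries ever change. Hence $J\subseteq\{i:z_i>0\}$, and after stage $p$ at most one entry with index $i\ge p$ changes. That entry grows by at most $q-1$, which gives the second inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
Fix $t$. Let $z_i(t)$ be the number of the $q_i$ largest times of job $i$ that are at most $t$, and take $J$ from Lemma \ref{lem:round}. If $i\in J$, then $z_i(t)>0$. So $a_i\le t$, and the other $k_i-q_i$ times of job $i$ are also at most $t$. Therefore, for every $p$,
\begin{align}\label{eq:suffix}
\sum_{i\in J,\,i\ge p}k_i\le\sum_{i\in J,\,i\ge p}(k_i-q_i)+\sum_{i\ge p}z_i(t)+q-1\le A(p,t)+q-1.
\end{align}

We claim that $\Phi_{|J|}(t)\le b+q-1$. Follow the events of $P$ up to time $t$. Let $\Psi$ be the current value of $\Phi_j$, where $j$ is the number of jobs of $J$ that have arrived so far. Initially $\Psi=0$, and at the end $\Psi=\Phi_{|J|}(t)$. The arrival of $i\in J$ raises $\Psi$ by at most $k_i$. No other event raises it, and each task start lowers it by one if it is positive.

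Suppose that the final value is positive. The last event that takes $\Psi$ from zero to a positive value is the arrival of some $p\in J$. Then $P$ is backlogged throughout $[a_p,t]$. By \eqref{eq:suffix} and the pace condition,
\[
\Phi_{|J|}(t)\le\sum_{i\in J,\,i\ge p}k_i-N_P(a_p,t)\le b+q-1.
\]
This proves the claim.

Since $\Phi_j$ increases with $j$, at least $|J|\ge\sum_iz_i(t)/q_i$ of the times $\sigma_j(b+q-1)$ are at most $t$. Integrating over $t$ yields
\[
\sum_j\sigma_j(b+q-1)\le\int_0^\infty\sum_i\Big(1-\frac{z_i(t)}{q_i}\Big)dt=\sum_i\bar\tau_i.\qedhere
\]
\end{proof}

\subsection{Step 2: Delay Inequalities}

The time $\sigma_j(B)$ is a stopping time for the history of $P$ alone. The next bound therefore involves no coupling.

\begin{proposition}\label{prop:catch}
If $\theta(X_l)<\infty$ for all $l$, then for all $j$ and all integers $B\ge0$,
\[
\E[V_{(j)}(P)-\sigma_j(B)]\le\frac{\sum_l\mu_l\theta(X_l)+B-1}{\mu_\Sigma}.
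\]
For exponential service times, the left side is at most $B/\mu_\Sigma$.
\end{proposition}
\begin{proof}
Write $\sigma=\sigma_j(B)$ and $V=V_{(j)}(P)$. If $B=0$, then $V=\sigma$, so let $B\ge1$. During $[\sigma,V)$ we have $1\le\Phi_j\le B$. Hence all servers are busy and no filler starts. Let $N_l$ be the number of tasks started on server $l$ during $(\sigma,V)$. Each start lowers $\Phi_j$, so $\sum_lN_l\le B-1$.

For each $l$, the time $V-\sigma$ is at most the remaining service time on server $l$ at $\sigma$, plus the service times of these $N_l$ tasks. Whether a task is counted in $N_l$ is known at its starting time. Thus
\[
\E[V-\sigma]\le\theta(X_l)+\E N_l/\mu_l.
\]
Multiply by $\mu_l$ and sum over $l$.

In the exponential case, completions occur at rate $\mu_\Sigma$ from $\sigma$ until $V$. Each of them triggers a start, and at most $B$ starts are needed.
\end{proof}

If the last $q_i$ tasks of a job start together on identical servers, they end on average $h_X(q_i)$ later. Part (a) below says that, for NBU service times, staggering the starts adaptively cannot shorten this time when it is counted from the average start.

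\begin{proposition}\label{prop:spread}
Let $\pi\in\Pi$ and let $i$ be any job.
\begin{itemize}
\item[(a)] If $Y$ is NBU and $Y\lest X_l$ for all $l$, then $\E C_i(\pi)\ge\E\bar S_i(\pi)+h_Y(q_i)$.
\item[(b)] If the servers are identical and $\theta(X)<\infty$, then $\E C_i(\pi)\ge\E\bar S_i(\pi)+h_X(q_i)-\theta(X)$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix \ref{app:spread}.
\end{proof}

\subsection{Step 3: Coupling Arguments}

\begin{lemma}\label{lem:nbu}
Let $X_1,\dots,X_m$ be NBU and let $\pi\in\Pi$. Then FUT and $\pi$ can be coupled so that, almost surely, FUT keeps pace with slack $m$ with the starting times of $\pi$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:nbu}.
\end{proof}

\begin{lemma}\label{lem:filler}
Let the servers be identical with $\theta=\theta(X)<\infty$, and let $q=\lceil3m\mu\theta\rceil$.
\begin{itemize}
\item[(a)] For every $\pi\in\Pi$, FUT-F can be coupled with a random timetable so that it almost surely keeps pace with slack $0$, and $\E\bar\tau_i\le\E\bar S_i(\pi)+(1+e)\theta$ for all $i$.
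\item[(b)] Under every policy in $\Pi$, $\E[C_i-V_i]\le h_X(q_i)+2\theta$ for all $i$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:filler}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:identical} and \ref{thm:hetero}]
Let $q=k_{\max}\wedge m$, so that $q_i=k_i\wedge m$, and fix $\pi\in\Pi$. Combine Lemma \ref{lem:nbu}, Proposition \ref{prop:order} with $b=m$, and Proposition \ref{prop:catch} with $B=m+q-1$. Since $\mu_l\theta(X_l)=1$,
\[
\sum_i\E V_i(\FUT)\le\sum_i\E\bar S_i(\pi)+n\,\frac{2m+q-2}{\mu_\Sigma}.
\]
In the exponential case the numerator is $m+q-1$.

At time $V_i$, at most $q_i$ tasks of job $i$ are in service, on distinct servers. Their remaining times are conditionally independent and stochastically smaller than fresh service times. As in \cite{SKS}, this gives
\[
\E C_i(\FUT)\le\E V_i(\FUT)+h^+(q_i).
\]
By Proposition \ref{prop:spread}(a), $\E\bar S_i(\pi)\le\E C_i(\pi)-h_Y(q_i)$. These three inequalities prove \eqref{eq:hetero} and its exponential version.

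For identical servers, take $Y=X$. Then $h^+=h_Y$, and Theorem \ref{thm:identical} follows. For \eqref{eq:speeds}, take $Y=X/\mu_m$. Then $h^+(r)-h_Y(r)\le(1/\mu_1-1/\mu_m)h_X(r)$, and $h_X(r)\le H_r$ by \eqref{eq:h}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
See Appendix \ref{app:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mrl}]
For (a), let $\theta=\theta(X)$ and $q=\lceil3m\mu\theta\rceil$, and fix $\pi\in\Pi$. With $B=q-1$, the bound in Proposition \ref{prop:catch} is $\theta+(q-2)/(m\mu)\le4\theta$. Hence Lemma \ref{lem:filler}(a) and Proposition \ref{prop:order} with $b=0$ give
\[
\sum_i\E V_i(\FUTF)\le\sum_i\E\bar S_i(\pi)+n(5+e)\theta.
\]
Apply Lemma \ref{lem:filler}(b) to FUT-F and Proposition \ref{prop:spread}(b) to $\pi$. The terms $h_X(q_i)$ cancel, and the gap is at most $(8+e)\theta<11\theta$. Part (b) is proven in Appendix \ref{app:necessary}.
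\end{proof}

\section{Conclusions}\label{sec:conclusion}
On identical NBU servers, the logarithm in the delay gap of FUT is a cost that every policy pays, and the true gap is less than three mean service times. On NBU servers of different speeds, a logarithm remains in the worst case, with a coefficient proportional to the spread of the mean service times.

The best constant for FUT on identical NBU servers lies between $1$ and $3$, and we have not determined it. We do not know whether fillers are needed in Theorem \ref{thm:mrl}(a). Our results concern the mean average delay; the other delay metrics of \cite{SKS} are not treated here.

\appendices

\section{Proof of Proposition \ref{prop:spread}}\label{app:spread}
Put $r=q_i$. Let $S_1\le\dots\le S_r$ be the starting times of the last $r$ tasks of job $i$, and let $Z_1,\dots,Z_r$ be their service times.

\emph{Part (a).} Generate every service time by applying the quantile function of its server to a fresh uniform variable. Let $Y_s$ be obtained by applying the quantile function of $Y$ to the uniform variable of task $s$. Then $Y_1,\dots,Y_r$ are independent copies of $Y$, and $Y_s\le Z_s$. Define
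\[
M(t)=\max_{1\le s\le r}\{(S_s\wedge t)+Y_s\}.
\]
We have $\E M(0)=h_Y(r)$ and $M(\infty)\le C_i$. The function $M$ is continuous, increasing, and piecewise linear. Its right derivative at $t$ is one on the event
\[
\mathcal E_t=\{\text{the maximum defining }M(t)\text{ is attained by some }s\text{ with }S_s>t\}.
\]

Condition on the history up to time $t$. This determines $w(t)=|\{s:S_s>t\}|$. For the $w(t)$ tasks that have not started, the $Y_s$ are still independent copies of $Y$, independent of those of the other tasks. A completed task has $S_s+Y_s\le t$. The variables $Y_s$ of the tasks in service are conditionally independent. If such a task has age $\chi=t-S_s$ on server $l$, then for $y\ge0$,
\[
\Pr[Y_s>\chi+y\mid Z_s>\chi]\le\frac{\Pr[Y>\chi+y]}{\Pr[X_l>\chi]}\le\frac{\Pr[Y>\chi]\Pr[Y>y]}{\Pr[X_l>\chi]}\le\Pr[Y>y].
\]
So for the $r-w(t)$ started tasks, the variables $(S_s+Y_s-t)^+$ are independent and stochastically smaller than $Y$.

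The conditional probability of $\mathcal E_t$ is therefore at least the probability that the maximum of $r$ independent copies of $Y$ is attained among $w(t)$ specified copies. By symmetry, this is at least $w(t)/r$. Hence
\[
\E C_i\ge\E M(0)+\int_0^\infty\Pr[\mathcal E_t]\,dt\ge h_Y(r)+\int_0^\infty\frac{\E w(t)}r\,dt=h_Y(r)+\E\bar S_i.
\]

\emph{Part (b).} The $Z_s$ are independent copies of $X$, and $C_i\ge S_s+\max_{u\ge s}Z_u$ for each $s$. Averaging over $s$ gives $\E C_i\ge\E\bar S_i+\frac1r\sum_{s=1}^rh_X(s)$. By \eqref{eq:h},
\[
h_X(r)-\frac1r\sum_{s=1}^rh_X(s)=\frac1r\sum_{s=1}^{r-1}s\,[h_X(s+1)-h_X(s)]\le\theta(X).
\]
This proves the proposition. \hfill$\square$

\section{Proof of Lemma \ref{lem:nbu}}\label{app:nbu}
Condition on the internal randomization of both policies. Let $Q_{l,\chi}$ be the quantile function of $[X_l-\chi\mid X_l>\chi]$. The NBU property gives $Q_{l,\chi}\le Q_{l,0}$.

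\emph{Construction.} Let $K=\sum_ik_i$, and let $U_1,\dots,U_K$ be independent uniform variables. If the $r$-th assignment of $\pi$ is made at time $T_r$ to server $l_r$, give that task the service time $Q_{l_r,0}(U_r)$. The pair $(T_r,l_r)$ is a function of $U_1,\dots,U_{r-1}$.

Running FUT on an array $\mathbf Z=(Z_{l,j})$ means that the $j$-th task on server $l$ takes time $Z_{l,j}$. Let $\mathbf Z^0$ have independent entries, independent of the $U_r$, with $Z^0_{l,j}$ distributed as $X_l$. In step $r=1,\dots,K$, run FUT on $\mathbf Z^{r-1}$. If at time $T_r$ server $l_r$ is serving its $j$-th task, of age $\chi$, overwrite entry $(l_r,j)$ with $\chi+Q_{l_r,\chi}(U_r)$. If the server is idle, change nothing. Call the result $\mathbf Z^r$.

Step $r$ does not alter the run on $[0,T_r]$. The task whose entry it overwrites now ends in
\begin{align}\label{eq:window}
\big(T_r,\ T_r+Q_{l_r,0}(U_r)\big].
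\end{align}
It has therefore ended by the time $\pi$ next uses server $l_r$. So no entry is overwritten twice, and \eqref{eq:window} remains true in the run on $\mathbf Z^K$.

\emph{The distribution of the array is preserved.} Fix $r,l,j$, and let $\mathcal E$ be the event that step $r$ overwrites entry $(l,j)$. Condition on $U_1,\dots,U_{r-1}$ and on all entries of $\mathbf Z^0$ except $(l,j)$. Consider the construction with $Z^0_{l,j}$ replaced by $\infty$. By causality, a run cannot depend on the length of a task before that task ends. So $\mathcal E$ is possible only if, in this modified construction, step $r$ is the first to overwrite $(l,j)$.

In that case let $\chi$ be the age found at step $r$. Again by causality, $\mathcal E=\{Z^0_{l,j}>\chi\}$, and on $\mathcal E$ the other entries of $\mathbf Z^{r-1}$ do not depend on $Z^0_{l,j}$. Given $\mathcal E$, both the old and the new value of the entry are distributed as $[X_l\mid X_l>\chi]$. Summing over $(l,j)$ shows that $\mathbf Z^r$ and $\mathbf Z^{r-1}$ have the same distribution. Thus the run on $\mathbf Z^K$ is a valid sample path of FUT.

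\emph{The pace condition.} Suppose that this run is backlogged throughout $[a_p,t]$. The tasks counted by $A(p,t)$ start under $\pi$ during $[a_p,t]$, and all but at most $m$ of them also end by $t$. Let assignment $r$ be one that ends by $t$. Under FUT, server $l_r$ is busy at $T_r$. It completes its task in the interval \eqref{eq:window}, which lies in $(a_p,t]$, and starts another at once. The intervals \eqref{eq:window} that belong to one server are disjoint, so these starts are distinct. Hence $A(p,t)\le N_{\FUT}(a_p,t)+m$. \hfill$\square$

\section{Proof of Lemma \ref{lem:filler}}\label{app:filler}
We begin with an estimate on the spacing of task starts. Fix a policy and a job with $k$ tasks. Let $S_1\le\dots\le S_k$ be their starting times. Their service times $Z_1,\dots,Z_k$ are independent copies of $X$. For $s\le r$, put
\[
D_{s,r}=\frac1m\sum_{u=s+1}^r(Z_u\wedge\theta).
\]
For $s<u\le r$, the first $Z_u\wedge\theta$ units of service of task $u$ take place within $[S_s,S_r+\theta]$. Since there are $m$ servers,
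\begin{align}\label{eq:spacing}
S_r-S_s\ge D_{s,r}-\theta.
\end{align}
Let $\beta=\E e^{-(X\wedge\theta)/(m\theta)}$. By \eqref{eq:psi}, $\E[X\wedge\theta]=\psi(0)-\psi(\theta)\ge(1-e^{-1})/\mu$. Also, $1-e^{-y}\ge(1-e^{-1})y$ on $[0,1]$. Thus $1-\beta\ge(1-e^{-1})^2/(m\mu\theta)\ge1/q$, and
\begin{align}\label{eq:geom}
\sum_{s\le r}\E e^{-D_{s,r}/\theta}=\sum_{s\le r}\beta^{r-s}\le q.
\end{align}

\emph{Part (a).} For each server $l$, take independent copies $W_{l,1},W_{l,2},\dots$ of $X$, independent of each other and of the run of $\pi$. We fill an array with one row per server, going through the assignments of $\pi$ in order. Suppose that $\pi$ starts a task on server $l$ at time $S$, and that this server has been idle for a total time $I$ during $[0,S]$. Append unused terms of $(W_{l,j})_j$ to row $l$, if necessary, until the sum of all $W$-terms in the row exceeds $I$. Then append the service time of the task. After the last assignment, append all remaining $W$-terms.

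Each appended term is a fresh copy of $X$, and its position is determined by the terms appended earlier and by the randomization of $\pi$. The procedure therefore has the same distribution as uncovering, in this adaptive order, an array of independent copies of $X$. Let FUT-F use row $l$ for the successive tasks and fillers of server $l$. This is a valid sample path of FUT-F, and server $l$ becomes free exactly at the partial sums of its row.

For the task above, the entries that precede its service time in row $l$ sum to $S+L$. Here $L>0$ is the overshoot of the renewal process $(W_{l,j})_j$ over the level $I$. Give the task the time $S+L$ in the timetable. Distinct tasks then correspond to distinct pairs of a server and a moment at which it becomes free. For the tasks counted by $A(p,t)$, these moments lie in $(a_p,t]$. If FUT-F is backlogged throughout $[a_p,t]$, it starts a real task at each of them. So it keeps pace with slack $0$.

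Condition on the run of $\pi$ and on the age $\chi$ of the renewal process at level $I$. Then $L$ is distributed as $[X-\chi\mid X>\chi]$. By \eqref{eq:psi},
\begin{align}\label{eq:overshoot}
\E[(L-y)^+\mid\text{run of }\pi]\le\theta e^{-y/\theta},\qquad y\ge0.
\end{align}
If $k_i\le q$, then $\bar\tau_i$ averages over all tasks of job $i$, and so $\E\bar\tau_i\le\E\bar S_i(\pi)+\theta$.

Now let $k=k_i>q$ and $r=k-q+1$, and let $L_s$ be the overshoot of task $s$. The sum of the $q$ largest among any numbers $x_s$ is at most $qS_r+\sum_s(x_s-S_r)^+$. With $x_s=S_s+L_s$, this gives
\[
q\bar\tau_i\le\sum_{s\ge r}(S_s+L_s)+\sum_{s<r}\big(L_s-(S_r-S_s)\big)^+.
\]
The first sum has mean at most $q\E\bar S_i(\pi)+q\theta$. By \eqref{eq:overshoot}, \eqref{eq:spacing}, and \eqref{eq:geom}, the second has mean at most $eq\theta$. This proves (a).

\emph{Part (b).} If $k=k_i\le q$, then $C_i-V_i\le\max_sZ_s$, which has mean $h_X(q_i)$. Otherwise let $M$ be the maximum of $q$ copies of $X$, independent of each other and of the system. By \eqref{eq:spacing},
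\[
C_i-V_i\le\theta+\max_s(Z_s-D_{s,k})\le\theta+M+\sum_{s\le k}(Z_s-D_{s,k}-M)^+.
\]
The variables $Z_s$, $D_{s,k}$, and $M$ are independent. By \eqref{eq:psi} and \eqref{eq:h}, the $s$-th summand has mean
\[
\E\psi(M+D_{s,k})\le\E\psi(M)\,\E e^{-D_{s,k}/\theta}\le\frac\theta{q+1}\,\E e^{-D_{s,k}/\theta}.
\]
By \eqref{eq:geom}, $\E[C_i-V_i]\le h_X(q)+2\theta$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Scale time so that $\mu=1$. In both parts we use two instances that $P$ cannot tell apart before a certain time.

\emph{Part (a).} In the first instance, $m/2$ jobs of two tasks arrive at time $0$. Let $b$ be the number of tasks that $P$ starts during $[0,1/4)$, and put $y=\E b/m$. The optimal average delay is $1$. A job ends no earlier than the average completion time of its tasks, so the gap is at least $(1-y)/4$.

The second instance adds $Nm$ single-task jobs at time $1/4$. From now on, measure time from $1/4$. There are $b$ servers that stay busy at least until $3/4$. Among the tasks that have not started, the $j$-th to end on such a server ends no earlier than $j+3/4$. On any other server it ends no earlier than $j$. So the completion times of any $Nm$ of these tasks sum to at least
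\[
G=mN(N+1)/2+3bN/4.
\]
Those of all $Nm+m-b$ of them sum to at least $G+(m-b)(N+1)$. In the average completion time of a job's tasks, a new task has weight $1$ and an old task has weight $1/2$. Hence
\[
\sum_iC_i(P)\ge G+(m-b)(N+1)/2.
\]
A policy that waits for the new jobs and serves them first achieves $mN(N+1)/2+m(N+1)/2$. The difference is at least $b(N-2)/4$. Dividing by $n=m(N+1/2)$ and letting $N\to\infty$ shows that the supremum of the gap is at least $y/4$. Finally, $\max\{1-y,y\}/4\ge1/8$.

\emph{Part (b).} We may assume $\alpha>1$. Put
\[
w=m/2,\qquad R=(1+\alpha)w,\qquad L=(1-1/\alpha)H_k.
\]
Call the $w$ servers of rate $1$ the slow pool and the others the fast pool. All jobs will have $k$ tasks. Define the \emph{cost} of a task as its starting time, plus $L$ if it is served in the slow pool. We first show that for any policy and any such instance with $K=nk$ tasks,
\begin{align}\label{eq:cost}
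\frac1n\sum_i\E C_i\ge\frac1K\,\E[\text{total cost}]+\frac{H_k}\alpha-2.
\end{align}

Fix a job and a pool, whose servers have rate $\lambda\geq1$. Let $\kappa(t)$ be the number of tasks of the job started in this pool by time $t$, and let $\nu(t)\le\kappa(t)$ be the number of them in service. The quantity $\kappa H_\nu$ begins and ends at zero. A start raises it by $H_{\nu+1}+\kappa/(\nu+1)\ge H_{\kappa+1}$. So its total rise is at least $\sum_{j\le\kappa(\infty)}H_j\ge\kappa(\infty)H_k-k$. Completions occur at rate $\lambda\nu$, and each lowers it by $\kappa/\nu$. So its expected total fall is at most $\lambda\E\int_0^{C_i}\kappa(t)\,dt$. Thus
\[
\E\int_0^{C_i}\kappa(t)\,dt\ge\E\kappa(\infty)H_k/\lambda-k.
\]
The integral is the sum of $C_i-S$ over the starting times $S$ of the job's tasks in the pool. Summing over both pools and all jobs gives \eqref{eq:cost}.

We also use that, in a closed time interval of length $t$, a pool starts at most $w+\lambda wt$ tasks in expectation.

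In the first instance, $n_0=\lceil RL/(2k)\rceil$ jobs arrive at time $0$. Put $T=n_0k/R$. Since $k\le m\le R$, we have $L/2\le T\le L/2+1$. Let $ywT$ be the expected number of tasks that $P$ starts in the slow pool during $[0,T)$.

\emph{Case 1: $y\ge2/3$.} Use the first instance, so that $K=RT$. The expected total cost of $P$ is at least $\int_0^T(K-m-Rt)\,dt+ywTL$. By \eqref{eq:cost},
\[
\frac1n\sum_i\E C_i(P)\ge\frac T2+\frac{yL}{1+\alpha}+\frac{H_k}\alpha-3.
\]
Serving the jobs in order in the fast pool alone gives $\E C_i\le ik/(\alpha w)+H_k/\alpha$. The average of these bounds is at most $T/2+T/(2\alpha)+H_k/\alpha+1$. Since $2\alpha\ge1+\alpha$, the gap is at least
\[
\frac{yL}{1+\alpha}-\frac T{2\alpha}-4\ge\frac{(y-1/2)L}{1+\alpha}-5\ge\frac L{18}-5.
\]

\emph{Case 2: $y<2/3$.} Add $N$ jobs at time $T$, so that $K=(n_0+N)k$. The behavior of $P$ before $T$ is unchanged. For $t\ge T+L$, the expected number of tasks of cost at most $t$ is at most
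\[
(w+\alpha wt)+ywT+w+w(t-L-T)=R(t-d),\qquad d=\frac{L+(1-y)T-2}{1+\alpha}.
\]
For smaller $t$ it is bounded independently of $N$. Integrating over $t$, the expected total cost is at least $(K+Rd)^2/(2R)-o(K)$ as $N\to\infty$. By \eqref{eq:cost},
\begin{align}\label{eq:case2}
\frac1n\sum_i\E C_i(P)\ge\frac K{2R}+\frac{L+(1-y)T}{1+\alpha}+\frac{H_k}\alpha-3-o(1).
\end{align}

Let $\pi$ send $\lfloor n_0/(1+\alpha)\rfloor$ old jobs and $\lfloor N/(1+\alpha)\rfloor$ new jobs to the slow pool, and the rest to the fast pool. Each pool serves its jobs in order, without unnecessary idling. Consider a pool of total rate $\rho\in\{w,\alpha w\}$ that receives $K'$ old tasks, so that $|K'-\rho T|\le k$. The time by which they have all started is stochastically smaller than an Erlang variable $\Gamma$ with $K'$ phases of rate $\rho$. Moreover,
\[
\E\max\{\Gamma,T\}\le\frac{K'+k+\sqrt{K'}}\rho\le\frac{K'}\rho+4,
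\]
because $k/\rho\le2$ and $K'/\rho^2\le(T+2)/w\le(k/4+3)/w\le4$.

Once the new jobs have arrived, the pool starts tasks at rate $\rho$ until none is left. So its $j$-th task starts at mean time at most $j/\rho+4$. The pool receives at most $\rho K/R+2k$ tasks in all. The average of $\E V_i$ over its jobs is therefore at most $K/(2R)+7$. Also, $\E[C_i-V_i]\le H_k/\lambda$ in a pool of server rate $\lambda$, and at most a fraction $1/(1+\alpha)$ of the jobs use the slow pool. Hence
\[
\frac1n\sum_i\E C_i(\pi)\le\frac K{2R}+\frac L{1+\alpha}+\frac{H_k}\alpha+7.
\]
Comparing with \eqref{eq:case2}, the supremum of the gap is at least $(1-y)T/(1+\alpha)-10\ge L/18-10$. \hfill$\square$

\section{Proof of Theorem \ref{thm:mrl}(b)}\label{app:necessary}
Scale time so that $\mu=1$, and let $r$ be a large integer. There is an $x\ge0$ with $p=\bar F(x)>0$ and $\bar F(x+3r)\ge p/2$, since otherwise $\theta(X)\le6r$. By Markov's inequality, $pr\le2/3$. Put $m=\lceil1/(pr)\rceil$ and $k=mr$, so that $1\le kp\le2$. All limits below are taken as $r\to\infty$.

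Let $\Gamma_1\le\Gamma_2\le\dots$ be the task starting times when all $m$ servers work without pause from time $0$. For fixed $t>0$, the number of starts on one server during $[0,tr]$, divided by $r$, tends to $t$ in $L^1$. This follows from the strong law and the elementary renewal theorem. The same holds for the average over the $m$ servers. By monotonicity, there are deterministic numbers $\epsilon=o(r)$ such that the event
\[
\mathcal E=\{|\Gamma_j-j/m|\le\epsilon\ \text{ for all }j\le3k\}
\]
has probability tending to one.

Job 1 has $2k$ tasks and arrives at time $0$. Job 2 has $k$ tasks and arrives at time $a=r+\epsilon+2$. Let $P$ be FUT or FUT-F. Let $\pi$ give priority to job 2 and never idle while backlogged.

On $\mathcal E$, for large $r$, job 1 has between $1$ and $k-1$ unassigned tasks when job 2 arrives. So both policies start their $j$-th task at $\Gamma_j$, and $P$ assigns all of job 1 before job 2. For $j=1,\dots,k$, consider the following nominal starting times.
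\begin{center}
\begin{tabular}{c|ccc}
 & task $j$ of job 1 & task $k+j$ of job 1 & task $j$ of job 2\\\hline
$P$ & $j/m$ & $r+j/m$ & $2r+j/m$\\
$\pi$ & $j/m$ & $2r+j/m$ & $r+j/m$
\end{tabular}
\end{center}
On $\mathcal E$, no task starts more than $\epsilon$ before its nominal time under $P$, or more than $3\epsilon+2$ after it under $\pi$.

Outside $\mathcal E$, a task of $P$ starts at most $3r$ early. Every task of $\pi$ starts by time $a+3r\bar Z$, where $\bar Z$ is the average of the $3k$ service times, and these averages are uniformly integrable. So the largest earliness under $P$ and the largest lateness under $\pi$ both have mean $o(r)$.

Under either policy, the service times of a job's tasks are independent copies $Z_j$ of $X$. Let $G_1,G_2$ be independent copies of $\max_{j\le k}(j/m+Z_j)$. Then
\begin{align*}
\E[C_1(P)+C_2(P)]&\ge\E\max\{G_1,r+G_2\}+2r+\E G_1-o(r),\\
\E[C_1(\pi)+C_2(\pi)]&\le\E\max\{G_1,2r+G_2\}+r+\E G_1+o(r).
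\end{align*}
The two maxima differ by at most $r$, and they are equal if $G_1\ge2r+G_2$. This happens if some service time in $G_1$ exceeds $x+3r$ and none in $G_2$ exceeds $x$. For $p\le1/2$, that event has probability at least
\[
\big(1-(1-p/2)^k\big)(1-p)^k\ge(1-e^{-1/2})e^{-4}.
\]
Hence $2\Delta(P,\I)\ge(1-e^{-1/2})e^{-4}r-o(r)$, which tends to infinity. \hfill$\square$

\end{document}
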